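# Order-Optimal Compensation of Noises and Matched Disturbances for Linear Plants with Sensors of Unequal and Uncertain Quality

Claude

*Autonomous unpublished manuscript*

**Abstract:** A stabilizable multi-input linear plant is considered under a matched Lipschitz disturbance and an uncertain diagonally dominant input gain, with known bounds. Each sensor has its own noise level, which may be infinite and need not be known to the controller. An explicit inequality describes which accuracies, as functions of these levels, one causal controller can guarantee after a uniform transient time. Up to a plant-dependent factor, the inequality is sufficient. Up to such a factor it is also necessary, provided that the required accuracies are small relative to the disturbance rate or that the state-dependent uncertainty is large enough. The proposed algorithm needs no bound on the noise derivative, and no individual sensor has to be minimum phase or of relative degree one.

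## 1. INTRODUCTION

A controller can cancel a disturbance only as well as its sensors reveal it. When the sensors differ in quality, two questions arise. What accuracy do given noise levels permit? How much of it is lost when the designer does not know which sensors are the good ones?

Our starting point is the theorem of (Furtat, 2016). It concerns a stable single-input plant whose state is measured with noise. The designer selects one coordinate $i$ on which the input acts directly. If a certain closed-loop matrix $A_e$ is Hurwitz, the state is ultimately bounded in terms of the disturbance derivative, the noise $\xi_i$ and the derivative $\dot\xi_i$. The other noises do not enter the bound. A version for nonlinear plants, with matrix inequality conditions, is given in (Furtat, 2018).

More is known for one sensor with noise level $N$ and relative degree $r$. For minimum phase plants, the disturbance observer estimate of (Kim and Shim, 2025) has order $N^{1/(r+1)}$ at the best bandwidth. For Lipschitz disturbances, sliding mode differentiators and controllers give the order $N^{2/(r+1)}$ (Levant, 2003). Optimal causal differentiators of every order are obtained in (Seeber and Haimovich, 2026).

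For several sensors, unknown input observers with noise estimates are designed in (Fridman et al., 2007). Exact state reconstruction with arbitrarily corrupted sensors is characterized in discrete time in (Fawzi et al., 2014) and, with unknown inputs, in (Showkatbakhsh et al., 2019). To our knowledge, these works do not determine the best closed-loop accuracy for unequal noise levels, whether the levels are known or not.

This paper introduces an explicit function $\Phi$ of the vector $N$ of noise levels. We show that the accuracy $\Delta(N)$ can be guaranteed by one controller, up to a constant factor, if

$$\Phi(\max\{N,N'\})\le\Delta(N)+\Delta(N')$$

for all possible levels $N,N'$. For small accuracies the converse holds, again up to a constant factor, against all causal controllers with a uniform transient time. The plant may be unstable and have several inputs. The matched disturbance may be nonlinear, with known Lipschitz bounds and a diagonally dominant input gain.

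For the problem of (Furtat, 2016) with a minimum phase coordinate, the bound becomes a multiple of $\sup|\xi_i|$ alone. For any other coordinate, accurate compensation from that sensor alone is impossible, although it may be possible from a combination of sensors.

Several ideas are borrowed. Pairwise conditions for adaptation, and the combination of pairwise linear estimates, come from statistics (Cai and Low, 2005; Juditsky and Nemirovski, 2018). The structural notions are strong detectability (Hautus, 1983) and essential orders (Commault et al., 1986). The feedback is a variant of the second order sliding law with a prescribed switching curve (Levant, 1993). The lower bounds use the standard argument of two indistinguishable scenarios. What is new is the formula for $\Phi$ and the two-sided closed-loop theorem.

Section 2 states the problem. Section 3 defines $\Phi$ and constructs the estimator. Section 4 contains the control law and the main theorem. Examples and conclusions are in Sections 5 and 6, and the proof is in Appendix A.

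## 2. PROBLEM FORMULATION

Consider the plant

$$\dot x=Ax+B\big(u+f(x,u,t)\big),\tag{1}$$

$$z=Cx+\xi(t),\tag{2}$$

with $x\in\mathbb R^n$, $u,f\in\mathbb R^m$ and $z\in\mathbb R^p$. The matrices are known, $(A,B)$ is stabilizable, and $\operatorname{rank}B=m$. Throughout, $|\cdot|$ is the maximum norm or the induced matrix norm.

The unknown function $f$ is *admissible* if it is continuously differentiable in $u$ and, with $G=I+\partial f/\partial u$,

$$|f(x,u,t)-f(x',u,t')|\le\ell|x-x'|+L|t-t'|,\tag{3}$$

$$G_{ii}-\sum_{l\ne i}|G_{il}|\ge g_-\quad(i=1,\dots,m),\qquad |G|\le g_+ .\tag{4}$$

The numbers $\ell\ge0$, $L>0$ and $g_+\ge g_->0$ are known. An important special case is

$$f=\Gamma_1x+\Gamma_2u+\varphi(t).\tag{5}$$

The model of (Furtat, 2016) is (5) with $m=1$, $C=I$, a Hurwitz matrix $A$, and parameters in a compact set on which $\Gamma_2>-1$.

A noise is a locally bounded measurable function. It has *level* $N\in[0,\infty]^p$ if $|\xi_j(t)|\le N_j$ for all $j$ and $t$. Thus $N_j=\infty$ leaves sensor $j$ unrestricted. The componentwise maximum of two levels is written $N\vee N'$.

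The designer is given a nonempty set $\mathcal N$ of possible levels and an *accuracy profile* $\Delta:\mathcal N\to[0,\infty)$. The actual level is not given. A *controller* is any deterministic causal map $z\mapsto u$ for which the closed loop has a unique solution on every interval $[0,T]$.

A controller *attains* $\Delta$ if for all $N\in\mathcal N$, $R>0$ and $\varepsilon>0$ there is $T$ such that

$$|x(t)|\le\Delta(N)+\varepsilon\quad\text{for }t\ge T\tag{6}$$

whenever $f$ is admissible, the noise has level $N$, and $|x(0)|+|f(0,0,0)|\le R$. The transient time is therefore uniform over disturbances and noises. The problem is to describe the attainable profiles.

## 3. NOISE COMPENSATION ALGORITHM

Let $W(s)=(sI-A)^{-1}B$. For a set $S$ of sensors, let $C_S$ consist of the rows $C_j$, $j\in S$. Call $S$ *sufficient* if

$$P_S(s)=\begin{bmatrix}sI-A&-B\\ C_S&0\end{bmatrix}\tag{7}$$

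has full column rank for all $\operatorname{Re}s\ge0$. This is strong detectability of $(A,B,C_S)$.

Call a set $J$ of $m$ sensors a *basis* if $\det C_JW(s)\not\equiv0$. Every sufficient set contains a basis, since $C_SW(s)$ has rank $m$ for large real $s$.

For $j\in J$, define the integer $r_{J,j}$ by requiring that the column of $(C_JW(s))^{-1}$ belonging to sensor $j$ grows exactly as $|s|^{r_{J,j}}$ at infinity. These are the essential orders. They are at least one because $W=O(1/s)$. For $m=1$ they are the relative degrees of the sensors.

With $\min\emptyset=\infty$, put

$$\begin{gathered}\Phi_0(N)=\min_{S\text{ sufficient}}\ \max_{j\in S}N_j,\qquad
\Phi_\infty(N)=\min_{J\text{ basis}}\ \max_{j\in J}\,L\Big(\frac{N_j}{L}\Big)^{2/(r_{J,j}+1)},\\
\Phi(N)=\max\{\Phi_0(N),\Phi_\infty(N)\}.\end{gathered}\tag{8}$$

The first term accounts for zeros in the closed right half-plane, and the second for high frequencies. Different sensors may be best for the two terms.

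Suppose that

$$\Phi(N\vee N')\le\Delta(N)+\Delta(N')\quad\text{for all }N,N'\in\mathcal N.\tag{9}$$

Dividing $x,u,f,z,N,\Delta$ by $L$ preserves $\ell$ and $g_\pm$, so we write the algorithm for $L=1$. It has parameters $\kappa>0$, $\tau_0\in(0,1]$ and $b\ge1$. It is updated at the times $t_0=1$, $t_{k+1}=t_k+h_k$, where

$$0<h_k\le\frac1{4b},\qquad h_k\to0,\qquad \sum_kh_k=\infty .$$

**Estimated variables.** Let $X>0$ solve $A^TX+XA-XBB^TX+I=0$, and let $H=(B^TXB)^{-1}B^TX$. Then $HB=I$. We estimate

$$\sigma=Hx,\qquad \omega=\dot\sigma=HAx+u+f.\tag{10}$$

**Filters.** Call a real rational matrix *stable* if it has no finite pole with $\operatorname{Re}s\ge0$. It may be improper. Fix a sufficient set $S$ and a basis $J\subset S$. Write $r_j=r_{J,j}$ for $j\in J$ and $r_j=1$ for $j\in S\setminus J$. Consider the equation

$$[\,Q(s)\ \ F(s)\,]\,P_S(s)=[\,H\ \ 0\,].\tag{11}$$

Since $S$ is sufficient, all invariant polynomials in the Smith form of $P_S$ are Hurwitz. Hence $P_S$ has a stable left inverse, and (11) has a stable solution $[Q^0\ F^0]$.

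A second solution uses only the basis. Let $F^\infty$ equal $HW(C_JW)^{-1}$ in the columns $J$ and zero elsewhere, and let $Q^\infty=(H-F^\infty C_S)(sI-A)^{-1}$. This solution may be unstable. Let $d(s)$ be a monic common denominator of its entries, and define

$$\beta=\Big(1-\frac{d(s)}{(s+1)^{\deg d}}\Big)^{l},\qquad [Q\ F]=\beta\,[Q^0\ F^0]+(1-\beta)\,[Q^\infty\ F^\infty].\tag{12}$$

This also solves (11). It is stable, because $1-\beta$ is $d$ times a stable function. Since $\beta=O(s^{-l})$, for a large integer $l$ the columns of $F$ satisfy

$$F_j(s)=O(s^{\,r_j-1}),\qquad j\in S .\tag{13}$$

Fix a smooth function $\psi$ with compact support in $(0,1)$, $\int\psi=1$ and $\int t\psi(t)\,dt=0$. Put $\psi_\tau(t)=\tau^{-1}\psi(t/\tau)$. Let $w_\tau$ be the causal response of $F$ to $\psi_\tau$, where the polynomial part of $F$ acts by differentiation.

**Estimates for a pair of levels.** For $N',N''\in\mathcal N$, let

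$$M=N'\vee N'',\qquad \delta=\Delta(N')+\Delta(N''),\qquad S=\{j:M_j\le\delta\}.$$

By (9), $S$ is sufficient. There is a basis $J\subset S$ such that

$$M_j\le\delta\,\big(\min\{1,\sqrt\delta\}\big)^{r_j-1},\qquad j\in S .\tag{14}$$

For $\delta\le1$, take a minimizing basis in $\Phi_\infty(M)$. For $\delta>1$, take any basis in $S$. With the filter of this pair $(S,J)$ and $\tau=\min\{\tau_0,\max\{\sqrt\delta,h_k\}\}$, put

$$\hat\sigma^{N',N''}=\int_0^{t_k}w_\tau(t_k-t)z_S(t)\,dt,\qquad
\hat\omega^{N',N''}=\int_0^{t_k}\dot w_\tau(t_k-t)z_S(t)\,dt .\tag{15}$$

**Combined estimates.** Let $\tilde\Delta=\Delta+\sqrt\Delta$. For $i=1,\dots,m$, define

$$\begin{aligned}
\hat\sigma_i(t_k)&=\inf_{N'\in\mathcal N}\ \sup_{N''\in\mathcal N}\big[\hat\sigma_i^{N',N''}+b\Delta(N')-b\Delta(N'')\big],\\
\hat\omega_i(t_k)&=\inf_{N'\in\mathcal N}\ \sup_{N''\in\mathcal N}\big[\hat\omega_i^{N',N''}+b\tilde\Delta(N')-b\tilde\Delta(N'')\big].
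\end{aligned}\tag{16}$$

Appendix A shows that these values are finite when the noise has a level in $\mathcal N$. For other noises, an infinite value is replaced by zero.

## 4. DISTURBANCE COMPENSATION ALGORITHM

The bias of (15) depends on $\dot\omega$, and hence on $\dot u$ through the unknown gain $G$. The control rate must therefore stay bounded as the noise decreases. For this reason the switching is applied to $\dot u$.

Let $\Theta(w)=w|w|/(1+|w|)$. Put $u=0$ on $[0,1]$ and continue $u$ continuously by

$$y_i=\hat\sigma_i(t_k)+\Theta(\hat\omega_i(t_k)),\qquad
\dot u_i(t)=-\kappa(1+|y|)\operatorname{sign}y_i,\quad t\in[t_k,t_{k+1}).\tag{17}$$

**Theorem.** Under the assumptions of Section 2, there are parameters $\kappa,\tau_0,b$ and constants $K,c>0$, depending only on $A,B,C,\ell,g_\pm$, such that the following holds for all $L$, $\mathcal N$ and $\Delta$.

(a) If (9) holds, then control system (15)–(17) attains $K\Delta$. For every noise of level $N\in\mathcal N$, the control is Lipschitz and $\limsup_{t\to\infty}|\dot u(t)|\le K(L+\Delta(N))$.

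(b) If some controller attains $\Delta$, then

$$\Delta(N)+\Delta(N')\ge c\min\{\Phi(N\vee N'),L\}\quad\text{for all }N,N'\in\mathcal N.\tag{18}$$

This remains true if (6) is required only for admissible disturbances (5) with fixed known $\Gamma_1,\Gamma_2$ and bounded Lipschitz $\varphi$ and $\xi$.

(c) There is $\ell_0$, depending only on $A,B,C$, such that for $\ell\ge\ell_0$ every profile attained over all admissible $f$ satisfies $\Delta(N)+\Delta(N')\ge c\,\Phi(N\vee N')$ for all $N,N'\in\mathcal N$.

The proof is given in Appendix A. Thus (9) is necessary and sufficient, up to a constant factor, for all profiles with values below $cL/2$. If $\ell\ge\ell_0$, this holds for all profiles.

**Corollary 1 (known levels).** Let $\delta^*(N)$ be the infimum of the attainable accuracies for $\mathcal N=\{N\}$. Then

$$\tfrac c2\min\{\Phi(N),L\}\le\delta^*(N)\le\tfrac K2\,\Phi(N).$$

**Corollary 2 (one trusted sensor).** Let $m=1$ and $N_j=\infty$ for $j\ne i$. If $\{i\}$ is sufficient and has relative degree $r$, then one controller attains

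$$K\max\{N_i,\ L(N_i/L)^{2/(r+1)}\}$$

for all finite $N_i$, and this order is optimal for $N_i\le L$. If $\{i\}$ is not sufficient, no accuracy below $cL/2$ is attainable, even for $N_i=0$.

**Corollary 3 (unknown faulty sensors).** Let $q<p/2$ unknown sensors be unrestricted, and let the others have a common unknown level $\nu\le L$. Suppose that every set $S$ of $p-2q$ sensors is sufficient, and put

$$r=\max_{|S|=p-2q}\ \min_{J\subset S\text{ basis}}\ \max_{j\in J}r_{J,j}.$$

Then one controller attains $KL(\nu/L)^{2/(r+1)}$, and this order is optimal in the worst case over the faulty sets. If some set of $p-2q$ sensors is not sufficient, the worst-case accuracy is at least $cL/2$.

Each corollary follows by substituting its levels into (8), (9) and (18).

**Remark 1.** In (Furtat, 2016) the selected coordinate has $r=1$. The set $\{i\}$ is then sufficient exactly when the zero dynamics of $x_i$ are asymptotically stable. In the notation of that paper, this means that $A_{43}$ is Hurwitz, which is the condition used there to justify a small parameter $\mu$. In this case Corollary 2 gives $KN_i$, with no term in $\dot\varphi$ or $\dot\xi_i$.

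If $A_{43}$ is not Hurwitz, the earlier theorem may still give boundedness for particular $\mu$. Part (a) does not cover that case with one trusted sensor, and part (b) shows that an error of order $L$ is then unavoidable.

**Remark 2.** For finite $\mathcal N$, (16) is a min–max of finitely many linear estimates. With a constant step $h\le1/(4b)$, the proof gives the accuracy $\mathrm{const}\,(\Delta(N)+Lh)$: one adds $\mathrm{const}\sqrt h$ to the number $\mu$ in Step 4.

## 5. EXAMPLES

**Example 1.** The plant used in (Furtat, 2016) has

$$A=\begin{bmatrix}-3&1&0\\-3&0&1\\-1&0&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\\3\end{bmatrix},\qquad C=I,\qquad
W(s)=\frac1{(s+1)^3}\begin{bmatrix}s^2+s+3\\ s^2+3s+8\\ 3s^2+8s+8\end{bmatrix}.$$

Each sensor is sufficient and has relative degree one, so $\Phi(N)=\min_jN_j$.

The profile $\operatorname{median}(N_1,N_2,N_3)$, on the levels where it is finite, satisfies (9). Indeed, each of $N,N'$ has two entries not exceeding its median, and these two pairs share an index. Hence one controller tolerates an arbitrary noise in any one sensor without being told which. If the other two sensors are exact, then $x(t)\to0$.

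No multiple of $\min_jN_j$ is attainable for all levels at once, since $N=(0,L,L)$ and $N'=(L,0,L)$ violate (18).

**Example 2.** Keep $A$ and $C$, and take $B=[1,0,0]^T$. The numerators of $W$ become $s^2$, $-3s-1$ and $-s$. The earlier algorithm can use only $i=1$. Its matrix $A_{43}$ is then singular, and so is $A_e$ for every $\mu$. Formula (8) gives

$$\Phi(N)=\max\big\{N_2,\ \min\{N_1,\ L^{1/3}N_2^{2/3},\ L^{1/3}N_3^{2/3}\}\big\}.$$

Let the trusted sensors have level $\nu\le L$. Sensor 1 alone leaves an error of at least $cL/2$. Sensor 2 alone gives the optimal order $L^{1/3}\nu^{2/3}$. Together they give the order $\nu$.

**Example 3.** Let $v=u+f\in\mathbb R^2$, $\dot x_1=v_1$, $\dot x_2=v_1+x_3$, $\dot x_3=v_2$, and measure $x_1,x_2$. The two sensors form a sufficient set, and both have relative degree one. However,

$$(CW(s))^{-1}=\begin{bmatrix}s&0\\-s^2&s^2\end{bmatrix},$$

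so both essential orders equal two. For $N_1,N_2\le L$ the optimal order is $L^{1/3}\max\{N_1,N_2\}^{2/3}$.

## 6. CONCLUSIONS

For plants (1)–(4), the small accuracy profiles attainable with a uniform transient time are described, up to a constant factor, by inequality (9). It involves only the sufficient sensor sets and the essential orders. One algorithm attains all these profiles within a constant factor, from every initial state and with a Lipschitz control. The constants depend on the plant and are not claimed to be sharp. For $\ell<\ell_0$, accuracies of order $L$ or larger are not characterized.

## APPENDIX A

**Theorem proof.** Let $L=1$. The symbol "const" denotes numbers depending only on $A,B,C,\ell,g_\pm$. Steps 1–4 prove (a), and Steps 5–8 prove (b) and (c). In Steps 1–4 the noise has level $N\in\mathcal N$ and $|x(0)|+|f(0,0,0)|\le R$.

**Step 1. Plant estimates and parameters.** Let $\zeta=x-B\sigma$ and $\eta=\sigma+\omega$. Then $B^TX\zeta=0$ and

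$$\dot\zeta=(I-BH)A(\zeta+B\sigma),\qquad \dot\sigma=-\sigma+\eta.\tag{A.1}$$

For $\sigma=0$, the Riccati equation gives $\frac d{dt}\zeta^TX\zeta=-\zeta^T\zeta$. Thus (A.1) is exponentially stable on $\ker H\times\mathbb R^m$. Fix $\lambda\in(0,1)$ below its decay rate and below the decay rates of the finitely many matrices $Q$ in (12).

By (3) and (10), almost everywhere

$$|\dot\omega-G\dot u|\le1+(\ell+|HA|)|\dot x|,\qquad \dot x=(I-BH)Ax+B\omega .$$

Hence there are constants $a_1,a_2\ge1$ with the following property. Let $\rho(t)=\rho_\infty+\rho_0e^{-\lambda t}$, with $\rho_\infty\ge1$ and $\rho_0\ge R$. If $|\eta|\le\rho$ on $[0,t]$, then on this interval

$$|x|+|\sigma|+|\omega|\le a_1\rho,\qquad |\dot\omega-G\dot u|\le a_2\rho,\qquad|\dot\eta-G\dot u|\le a_2\rho .\tag{A.2}$$

Next consider a filter (12). Extend all signals by zero to $t<0$. Let $\partial$ be the distributional derivative and $\delta_D$ the Dirac impulse. Then $(\partial-A)x-B(u+f)=x(0)\delta_D$, so (11) gives

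$$F(\partial)C_Sx=\sigma-Q(\partial)x(0)\delta_D .$$

For $t>0$ the last term is smooth, and it and its derivative are bounded by $\mathrm{const}\,Re^{-\lambda t}$. Impulses at $t=0$ do not affect its convolution with $\psi_\tau$ at times $t_k\ge1\ge\tau$.

By (13), the $j$th columns of $w_\tau$ and $\dot w_\tau$ have $L_1$ norms at most $\mathrm{const}\,\tau^{1-r_j}$ and $\mathrm{const}\,\tau^{-r_j}$. Let $D_k$ be the essential supremum of $|\dot\omega|$ on $[t_k-1,t_k]$. Taylor's formula and the two moment conditions on $\psi$ now give a constant $a\ge1$ such that, for any noise of level $M=N'\vee N''$,

$$\begin{aligned}
|\hat\sigma^{N',N''}-\sigma(t_k)|&\le a\big(\tau^2D_k+\max_{j\in S}M_j\tau^{1-r_j}+Re^{-\lambda t_k}\big),\\
|\hat\omega^{N',N''}-\omega(t_k)|&\le a\big(\tau D_k+\max_{j\in S}M_j\tau^{-r_j}+Re^{-\lambda t_k}\big).
\end{aligned}\tag{A.3}$$

The constants $a,a_1,a_2$ do not depend on $\kappa,\tau_0,b$. Let $\bar r$ be the largest essential order, and choose, in this order,

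$$\begin{gathered}R_*=33a_1,\qquad \gamma=2(1+R_*),\qquad \kappa=\frac{33a_2+\gamma}{g_-},\qquad a_3=3g_+\kappa+a_2,\\
D_*=33a_3,\qquad \tau_0=\frac1{96aa_3},\qquad b=a(D_*+\tau_0^{-\bar r}).\end{gathered}\tag{A.4}$$

In particular, $h_k\le1/(8a_3)$ and $g_-\kappa\ge2(a_2+1)$.

**Step 2. Error of the combined estimates.** We have $\tau\ge\tau_0\min\{1,\sqrt\delta\}$. By (14), the two noise terms inside the parentheses in (A.3) are at most $\tau_0^{-\bar r}\delta$ and $\tau_0^{-\bar r}(\delta+\sqrt\delta)$. For $\delta=0$ both vanish. Also, with $(\cdot)_+$ the positive part,

$$\tau^2D_k\le D_*(\delta+h_k)+\tau_0(D_k-D_*)_+,\qquad
\tau D_k\le D_*(\sqrt\delta+h_k)+\tau_0(D_k-D_*)_+ .$$

Put

$$\chi_k=bh_k+a\tau_0(D_k-D_*)_++aRe^{-\lambda t_k}.$$

If $N'=N$ or $N''=N$, the actual noise has level $N'\vee N''$. In that case

$$\begin{aligned}
|\hat\sigma^{N',N''}-\sigma(t_k)|&\le b\Delta(N')+b\Delta(N'')+\chi_k,\\
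|\hat\omega^{N',N''}-\omega(t_k)|&\le b\tilde\Delta(N')+b\tilde\Delta(N'')+\chi_k .
\end{aligned}$$

To bound (16) from above, take $N'=N$ in the infimum. To bound it from below, take $N''=N$ in each supremum. The terms containing the other level cancel, and we obtain

$$|\hat\sigma(t_k)-\sigma(t_k)|\le2b\Delta+\chi_k,\qquad
|\hat\omega(t_k)-\omega(t_k)|\le2b\tilde\Delta+\chi_k .\tag{A.5}$$

Here and in Steps 3 and 4, $\Delta=\Delta(N)$ and $\tilde\Delta=\tilde\Delta(N)$.

**Step 3. A global bound.** Take $\rho_\infty=24+64b\tilde\Delta$. We claim that, for a suitable $\rho_0$,

$$|\eta(t)|<\rho(t)\ \text{ for all }t\ge0,\qquad |\dot\omega(t)|\le a_3\rho(t)\ \text{ almost everywhere.}\tag{A.6}$$

On $[0,1]$ we have $u=0$, and Gronwall's inequality bounds $|\eta|$ and $|\dot\omega|$ by $\mathrm{const}\,(1+R)$. Choose $\rho_0=\mathrm{const}\,(1+R)\ge32aR$ so that (A.6) holds there.

Suppose that (A.6) holds on $[0,t_k]$, and write $\bar\rho=\rho(t_k)$. Then $D_k\le3a_3\bar\rho$. Since $|\Theta(w)-w|\le1$, (A.4) and (A.5) give

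$$|y-\eta(t_k)|\le\big(\tfrac32+4b\tilde\Delta+2aRe^{-\lambda t_k}\big)+2a\tau_0D_k\le\frac{\bar\rho}{16}+\frac{\bar\rho}{16}=\frac{\bar\rho}8 .$$

On $[t_k,t_{k+1}]$ we have $\frac34\bar\rho\le\rho\le\bar\rho$, and therefore

$$|\dot u|\le2\kappa\bar\rho\le3\kappa\rho .\tag{A.7}$$

By (A.2), $|\dot\eta|$ and $|\dot\omega|$ are at most $a_3\rho$ on this interval for as long as $|\eta|\le\rho$.

Suppose that $|\eta|$ first reaches $\rho$ at $t^*\in(t_k,t_{k+1}]$, say $\eta_i(t^*)=\rho(t^*)$. The negative case is symmetric. Then

$$y_i\ge\rho(t^*)-h_ka_3\bar\rho-\bar\rho/8\ge\bar\rho/2 .$$

By (4) and (17), $y_i>0$ implies $(G\dot u)_i\le-g_-\kappa(1+|y|)$. Thus, on $[t_k,t^*]$,

$$\dot\eta_i\le-g_-\kappa\bar\rho/2+a_2\bar\rho\le-\bar\rho\le\dot\rho .$$

So $\eta_i-\rho$ does not increase on this interval. It is negative at $t_k$ and zero at $t^*$, a contradiction. This proves (A.6) by induction, and (A.7) gives the assertions about $\dot u$.

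If $8b\tilde\Delta>1$, then $\Delta\ge(16b)^{-2}$ and $\rho_\infty\le\mathrm{const}\,\Delta$. In this case $|x|\le a_1\rho$ already proves (a).

**Step 4. Small values of $\Delta$.** Let $8b\tilde\Delta\le1$. Then $\Delta\le1$ and $\rho_\infty\le32$. After a time depending only on $R$, we have

$$\rho\le33,\qquad |x|,|\sigma|,|\omega|\le R_*,\qquad |\dot\omega|\le D_* .$$

Hence $\chi_k\to0$ uniformly over the disturbances, noises and initial states considered. The variations of $\sigma$ and $\omega$ over $[t_k,t_{k+1}]$ also tend to zero uniformly.

Fix $\varepsilon>0$ and put $\mu=4b\sqrt\Delta+\varepsilon$. By (A.5), there is an update time $T_1=T_1(R,\varepsilon)$ after which the preceding bounds hold and

$$|\hat\sigma(t_k)-\sigma(t)|\le\mu^2,\qquad|\hat\omega(t_k)-\omega(t)|\le\mu,\qquad t\in[t_k,t_{k+1}).\tag{A.8}$$

By (A.2) and (A.4), after $T_1$ the inequality $y_i>0$ implies $\dot\omega_i\le-\gamma$.

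Define $\theta(w)=\Theta(w)/2$ for $w\ge0$ and $\theta(w)=2\Theta(w)$ for $w\le0$. This function is continuously differentiable, and

$$\theta'(w)\ge|w|/\gamma\quad(|w|\le R_*),\qquad \Theta(w-\mu)\ge\theta(w)-2\mu^2\quad(w\in\mathbb R).\tag{A.9}$$

The first inequality follows from $\Theta'(w)\ge|w|/(1+|w|)$. For the second, use $\Theta(w'+\mu)\le2\Theta(w')+2\mu^2$, valid for $w'\ge0$. Take $w'=|w|$ if $w\le0$, and $w'=w-\mu$ if $w\ge\mu$. If $0<w<\mu$, then $\Theta(w-\mu)\ge-\mu^2$ and $\theta(w)\le\mu^2/2$.

Let $U=\sigma_i+\theta(\omega_i)$. Since $\Theta$ is increasing, (A.8) and (A.9) give $y_i\ge U-3\mu^2$. So, almost everywhere on the set where $U>3\mu^2$,

$$\dot\omega_i\le-\gamma,\qquad \dot U\le\omega_i-|\omega_i|\le0 .$$

The first inequality cannot persist for one time unit, because $\gamma>2R_*$. The second shows that $U$ cannot rise above $3\mu^2$ again. Hence $U\le3\mu^2$ for $t\ge T_1+1$.

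From then on, $\sigma_i>3\mu^2$ implies $\omega_i<0$ and $2\omega_i^2\ge\sigma_i-3\mu^2$, that is,

$$\dot\sigma_i\le-\sqrt{(\sigma_i-3\mu^2)/2}.$$

Thus $\sigma_i\le3\mu^2$ for $t\ge T_2=T_1+1+3\sqrt{R_*}$. The same argument applies to $-\sigma_i$. The first equation of (A.1) now yields

$$|x(t)|\le\mathrm{const}\,\big(\mu^2+e^{-\lambda(t-T_2)}\big),\qquad t\ge T_2 .$$

Since $\mu^2\le32b^2\Delta+2\varepsilon^2$ and $\varepsilon$ is arbitrary, (a) follows.

**Step 5. Indistinguishable scenarios.** Let a controller attain $\Delta$ for the disturbances (5), where $|\Gamma_1|\le\ell$. Fix $N,N'\in\mathcal N$ and put $M=N\vee N'$. Suppose that complex $s,x_*,v_*$ satisfy

$$\operatorname{Re}s\ge0,\quad (sI-A)x_*=Bv_*,\quad |C_jx_*|\le M_j\ \text{for all }j,\quad |s|\,|v_*-\Gamma_1x_*|\le1 .\tag{A.10}$$

We show that

$$\Delta(N)+\Delta(N')\ge|x_*|.\tag{A.11}$$

Multiply $x_*,v_*$ by a number of modulus one so that $|\operatorname{Re}x_*|=|x_*|$. For $0\le t\le T$, let

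$$\bar x(t)=\operatorname{Re}\big(x_*e^{s(t-T)}\big),\qquad
\bar\varphi(t)=\operatorname{Re}\big((v_*-\Gamma_1x_*)e^{s(t-T)}\big).$$

Then $\dot{\bar x}=A\bar x+B(\Gamma_1\bar x+\bar\varphi)$, $|\dot{\bar\varphi}|\le1$ and $|C_j\bar x|\le M_j$. Consider two scenarios, with $\varphi$ and $\xi$ held constant after $T$.

1. Take $x(0)=0$ and $\varphi=0$. Put $\xi_j=C_j\bar x$ if $N_j\ge N'_j$, and $\xi_j=0$ otherwise. This noise has level $N$.
2. Take $x(0)=\bar x(0)$ and $\varphi=\bar\varphi$. Put $\xi_j=0$ if $N_j\ge N'_j$, and $\xi_j=-C_j\bar x$ otherwise. This noise has level $N'$.

If $(x,u,z)$ solves the first closed loop, then $(x+\bar x,u,z)$ solves the second on $[0,T]$, and that solution is unique. The initial data are bounded independently of $T$. For any $\varepsilon>0$ and large $T$, (6) therefore gives

$$|x_*|=|\bar x(T)|\le\Delta(N)+\Delta(N')+2\varepsilon .$$

This proves (A.11).

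**Step 6. The term $\Phi_0$.** For each set $S$ that is not sufficient, fix $s_S$ with $\operatorname{Re}s_S\ge0$ and a nonzero vector $(x_S,v_S)\in\ker P_S(s_S)$. Since $B$ is injective, $x_S\ne0$, and we normalize $|x_S|=1$.

Suppose that $\Phi_0(M)>0$. By (8), the set $S=\{j:M_j<\Phi_0(M)\}$ is not sufficient. We have $C_jx_S=0$ for $j\in S$, and $M_j\ge\Phi_0(M)$ for $j\notin S$. There are finitely many sets, so for a small constant $c_0>0$,

$$s=s_S,\qquad (x_*,v_*)=c_0\min\{\Phi_0(M),1\}\,(x_S,v_S)$$

satisfy (A.10). Hence $\Delta(N)+\Delta(N')\ge c_0\min\{\Phi_0(M),1\}$.

**Step 7. The term $\Phi_\infty$.** If there is no basis, then $\Phi_0=\infty$ and Step 6 proves (18). Otherwise, let $E_j$ denote the unit vector belonging to sensor $j$ of a basis. Choose constants $s_0\ge1$ and $c_1>0$ such that, for all real $s\ge s_0$ and all bases $J$, the matrices $sI-A$ and $C_JW(s)$ are invertible and

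$$c_1|v|/s\le|W(s)v|\le|v|\quad(v\in\mathbb R^m),\qquad |(C_JW(s))^{-1}E_j|\ge c_1s^{r_{J,j}}\quad(j\in J).$$

This is possible because $sW(s)\to B$ and $B$ is injective.

Suppose that $\delta=\min\{\Phi_\infty(M),1\}>0$, and put $s=s_0/\sqrt\delta$. For $\alpha>0$, let $M^\alpha_j=\min\{M_j,1\}+\alpha$. Choose a basis $J$ that maximizes

$$|\det C_JW(s)|\Big/\prod_{j\in J}M^\alpha_j .$$

By (8), some $j\in J$ has $M^\alpha_j\ge\delta^{(r_{J,j}+1)/2}$. The vector $v=M^\alpha_j(C_JW(s))^{-1}E_j$ therefore satisfies $|v|\ge c_1\sqrt\delta$. Moreover,

$$|C_iW(s)v|\le M^\alpha_i\quad\text{for every sensor }i .$$

For $i\in J$ this is immediate. For $i\notin J$, let $J'$ be $J$ with $j$ replaced by $i$. By Cramer's rule, the left side equals $M_j^\alpha|\det C_{J'}W(s)|/|\det C_JW(s)|$, which is at most $M_i^\alpha$ by maximality.

Shrink $v$ to the norm $c_2\sqrt\delta$, where $c_2=\min\{c_1,1/(s_0(1+\ell))\}$. Let $v_*$ be a limit point of these vectors as $\alpha\to0$, and put $x_*=W(s)v_*$. Then $|C_ix_*|\le M_i$ for all $i$, and

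$$s|v_*-\Gamma_1x_*|\le s_0(1+\ell)c_2\le1,\qquad |x_*|\ge c_1c_2\delta/s_0 .$$

Thus (A.10) holds, and $\Delta(N)+\Delta(N')\ge(c_1c_2/s_0)\min\{\Phi_\infty(M),1\}$. Together with Step 6, this proves (b).

**Step 8. Large $\ell$.** The vectors in Step 6 can be chosen so that $v_S=\Gamma_Sx_S$ for a real matrix $\Gamma_S$. Such a matrix exists if $\operatorname{Re}x_S$ and $\operatorname{Im}x_S$ are linearly independent. Otherwise, rotate the phase to make $x_S$ real, and replace $s_S,v_S$ by their real parts. The result is a real kernel vector at a point of the closed right half-plane, and $\Gamma_S$ again exists.

Let $\ell_0=\max_S|\Gamma_S|$. For $\ell\ge\ell_0$, the function $f=\Gamma_Sx+(g_--1)u$ is admissible. With $\Gamma_1=\Gamma_S$, the last condition in (A.10) holds for every multiple of $(x_S,v_S)$. In Step 6 we may then use the factor $\Phi_0(M)/(1+|C|)$, or an arbitrarily large factor if $\Phi_0(M)=\infty$. Hence

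$$\Delta(N)+\Delta(N')\ge\Phi_0(M)/(1+|C|).$$

Every sufficient set contains a basis, so $\Phi_\infty\le\max\{1,\Phi_0\}$. It follows that $\Phi=\max\{\Phi_0,\min\{\Phi_\infty,1\}\}$. Combining the last bound with Step 7 proves (c). ∎

## REFERENCES

Cai, T.T. and Low, M.G. (2005). On adaptive estimation of linear functionals. *Annals of Statistics*, 33(5), 2311–2343.

Commault, C., Descusse, J., Dion, J.M., Lafay, J.F. and Malabre, M. (1986). New decoupling invariants: the essential orders. *International Journal of Control*, 44(3), 689–700.

Fawzi, H., Tabuada, P. and Diggavi, S. (2014). Secure estimation and control for cyber-physical systems under adversarial attacks. *IEEE Transactions on Automatic Control*, 59(6), 1454–1467.

Fridman, L., Levant, A. and Davila, J. (2007). Observation of linear systems with unknown inputs via high-order sliding-modes. *International Journal of Systems Science*, 38(10), 773–791.

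Furtat, I.B. (2016). Noise and disturbance compensation approach for linear time-invariant plants. arXiv:1611.09623.

Furtat, I.B. (2018). An algorithm to control nonlinear systems in perturbations and measurement noise. *Avtomatika i Telemekhanika*, no. 7, 41–58.

Hautus, M.L.J. (1983). Strong detectability and observers. *Linear Algebra and its Applications*, 50, 353–368.

Juditsky, A. and Nemirovski, A. (2018). Near-optimal recovery of linear and N-convex functions on unions of convex sets. arXiv:1804.00355.

Kim, G. and Shim, H. (2025). Determination of bandwidth of Q-filter in disturbance observers to guarantee transient and steady state performance under measurement noise. arXiv:2507.02981.

Levant, A. (1993). Sliding order and sliding accuracy in sliding mode control. *International Journal of Control*, 58(6), 1247–1263.

Levant, A. (2003). Higher-order sliding modes, differentiation and output-feedback control. *International Journal of Control*, 76(9–10), 924–941.

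Seeber, R. and Haimovich, H. (2026). Deterministically optimal robust exact differentiators of arbitrary order. arXiv:2609.15564.

Showkatbakhsh, M., Shoukry, Y., Diggavi, S. and Tabuada, P. (2019). Securing state estimation under sensor and actuator attacks: theory and design. arXiv:1904.01869.
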